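# On the number of functional evaluations required by high-order regularization methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Birgin, Gardenghi, Martínez, and Santos (Optim Lett 14:815–838, 2020) proved that regularized Taylor models of order $p$ yield an $\epsilon$-stationary point after $O(\epsilon^{-(p+1)/p})$ iterations and functional evaluations. This paper reduces the second count to its optimal order. Let $N=\Delta\xi^{1/p}\epsilon^{-(p+1)/p}$, where the initial gap $\Delta$ and the Taylor error constant $\xi$ are unknown. Assuming Taylor error bounds along the computed steps, a deterministic algorithm finds an $\epsilon$-stationary point with $f(x)\le f(x^0)$ using $O(N)$ iterations and $O(\log N)$ functional evaluations. If the error bounds hold globally, a randomized algorithm does so with $O(N)$ derivative evaluations and $O(\log\log N)$ functional evaluations in expectation. These bounds omit an additive term that is doubly logarithmic in the error of an initial guess for $\xi$. In the Euclidean norm, both functional counts are optimal among methods whose cost adapts to $\Delta$ and $\xi$: the first for deterministic methods in dimension at least $N$, and the second for randomized methods, in any dimension, that must return a point with $f(x)\le f(x^0)$. In dimension at least $N$, we also determine how many functional evaluations a deterministic method needs to reach stationarity within $O(NK(N))$ iterations, for every nondecreasing $K\ge1$ with $K(t)=o(\log t)$.

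**Keywords** Unconstrained minimization · High-order models · Regularization · Complexity · Lower bounds

## 1 Introduction

Cubic regularization, analyzed by Nesterov and Polyak [16] and by Cartis, Gould, and Toint [8], reduces the gradient norm below $\epsilon$ in $O(\epsilon^{-3/2})$ evaluations when the Hessian is Lipschitz continuous. Models of order $p$ give $O(\epsilon^{-(p+1)/p})$ under the corresponding smoothness [4]. Birgin, Gardenghi, Martínez, and Santos [3] preserved this bound for algorithms designed to save evaluations of the objective function $f$, and they measured performance by the number of such evaluations. Their Theorems 1 and 2 give $O(\epsilon^{-(p+1)/p})$ iterations and as many functional evaluations.

Let $\Delta$ bound the initial optimality gap, and let $\xi$ be the constant in the Taylor error bounds. Carmon, Duchi, Hinder, and Sidford [6] showed that, in high dimension, every method needs a number of iterations proportional to
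$$N=\Delta\,\xi^{1/p}\epsilon^{-(p+1)/p}.\tag{1}$$
The bound of [3] has $\xi^{(p+1)/p}$ in place of $\xi^{1/p}$. For $p=2$, Hamad and Hinder [14] and Fang, Marumo, and Takeda [11] attain $O(N)$, up to additive logarithms, without knowing $\xi$. Like [3], they evaluate $f$ at every iteration. At the other extreme, Gratton, Jerad, and Toint [12] never evaluate $f$ and keep the exponent $(p+1)/p$. However, their dependence on $\xi$ and $\Delta$ is polynomially worse than (1), they need an extra assumption on the derivatives, and the final point need not improve on $x^0$. The framework of Marumo and Takeda [15] recovers the optimal dependence on the problem constants when these are known up to constant factors.

The present work determines how many functional evaluations are needed when the constants are unknown. The upper bounds below omit an additive term that is doubly logarithmic in $N$ and in the error of the initial regularization parameter.

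- Under assumptions of the same form as those of [3], $O(N)$ iterations and $\log_2N+O(1)$ functional evaluations produce an $\epsilon$-stationary point with $f(x)\le f(x^0)$ (Theorem 1).
- If only stationarity is required and $O(NK(N))$ iterations are allowed, with $K\ge1$ nondecreasing and $K(t)=o(\log t)$, then $O\big(\int_1^N dt/(tK(t))\big)$ functional evaluations suffice (Theorem 2).
- Under global Taylor error bounds, a randomized algorithm gives the guarantee of the first item with $O(N)$ derivative evaluations and $O(\log\log N)$ functional evaluations in expectation (Theorem 3).
- In the Euclidean norm, the three functional counts have optimal order among methods whose cost adapts to $\Delta$ and $\xi$. For the first two, this concerns deterministic methods in dimension at least $N$ (Theorem 4). For the third, it concerns randomized methods that must also ensure $f(x)\le f(x^0)$ (Theorem 5).

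Several ingredients are borrowed. Doikov, Chayti, and Jaggi [10] test the accumulated decrease of a block of cubic steps of fixed length. Our initial search is the unbounded search of [2], applied on a logarithmic scale in the spirit of [7]. Hiding increases of $f$ between derivative queries, and detecting them by sampling, are ideas from the one-dimensional results of Chewi, Bubeck, and Salim [9] and Zhou and Suzuki [17], where the constants are known. Chains along adversarially chosen orthogonal directions are used in [6]. To our knowledge, neither the logarithmic and doubly logarithmic counts at cost $O(N)$ nor the matching lower bounds have appeared before.

The basic algorithm is stated in Sect. 2 and analyzed in Sect. 3. Sections 4 and 5 give two other rules for deciding when to evaluate $f$. Lower bounds are proved in Sect. 6, and Sect. 7 concludes.

**Notation** Until Sect. 6, $\|\cdot\|$ is any norm on $\mathbb R^n$ and $\|\cdot\|_*$ is its dual. A point $y$ is *$\epsilon$-stationary* if $\|\nabla f(y)\|_*\le\epsilon$.

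## 2 Model algorithm

We wish to minimize a $p$ times continuously differentiable function $f:\mathbb R^n\to\mathbb R$, where $p\ge1$. Let $T_p(y,s)$ be the Taylor polynomial of order $p$ of $f(y+s)$ at $y$, and let
$$m_p(y,s,\sigma)=T_p(y,s)+\frac{\sigma}{p+1}\|s\|^{p+1}.\tag{2}$$
Given $\sigma_0>0$ and $\theta>1$, put $\sigma_j=2^{pj}\sigma_0$ for $j\in\mathbb Z$. A *step of level $j$* at $y$ is a vector $s$ such that
$$m_p(y,s,\sigma_j)\le m_p(y,0,\sigma_j)\tag{3}$$
and
$$\|\nabla_sT_p(y,s)\|_*\le\theta\sigma_j\|s\|^p.\tag{4}$$
Condition (4) is taken from [13]. Neither condition involves the value $f(y)$. A global minimizer $s$ of the coercive model satisfies both, since its optimality gives $\nabla_sT_p(y,s)^Tv+\sigma_j\|s\|^p\|v\|\ge0$ for all $v$.

An *iteration* consists of computing one step and evaluating the derivatives of orders $1,\dots,p$ at the new point. A *run* of level $j$ from $x$ is a sequence $y^0=x$, $y^i=y^{i-1}+s^i$, where each $s^i$ is a step of level $j$ at $y^{i-1}$. Define
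$$\eta=\frac1{4(p+1)},\qquad \alpha=\frac{2\eta}{(\theta+1)^{(p+1)/p}},\qquad d_j(y)=\alpha\,\sigma_j^{-1/p}\|\nabla f(y)\|_*^{(p+1)/p}.\tag{5}$$
A run of $M$ steps *passes* if
$$f(y^M)\le f(x)-\sum_{i=1}^M d_j(y^i).\tag{6}$$
When $f(x)$ is known, this test costs one functional evaluation, whatever the value of $M$.

The procedure $\mathrm{Trial}(x,j,\nu)$ generates a run of level $j$ from $x$ until $\nu$ steps have been taken or a new point is $\epsilon$-stationary. It then tests (6). If the run passes and its last point is $\epsilon$-stationary, the whole algorithm stops and returns that point. Otherwise, the trial is *accepted* if the run passes and *rejected* if it does not.

**Algorithm 2.1: Regularization with descent tests at doubling intervals**

**Input.** $x^0\in\mathbb R^n$, $\sigma_0>0$, $\theta>1$, and $\epsilon>0$. Evaluate $f$ and its derivatives at $x^0$, and stop if $x^0$ is $\epsilon$-stationary.

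**Step 1.** Perform $\mathrm{Trial}(x^0,j,1)$ with $j=0$. If it is rejected, try $j=1,2,4,\dots$ until one is accepted. If it is accepted, try $j=-1,-2,-4,\dots$ until one is rejected. Bisect between the last two levels, keeping the lower end rejected and the upper end accepted, until the ends are consecutive. Call the upper end $j_1$, and set $k\leftarrow1$.

**Step 2.** Perform $\mathrm{Trial}(x^{k-1},j_k,2^k)$.

**Step 3.** If the trial is accepted, let $x^k$ be its last point and $j_{k+1}=j_k$. Otherwise, let $x^k=x^{k-1}$ and $j_{k+1}=j_k+1$. Set $k\leftarrow k+1$ and go to Step 2.

The length of the trials doubles even after a rejection. A rejection shows that $\xi$ is larger than was thought, and the resulting increase in (1) pays for the longer trial. The null regularization parameter and the step control of [3] are not used.

## 3 Well-definiteness and complexity results

Throughout, $f\ge f_{\rm low}$ and $\Delta=f(x^0)-f_{\rm low}$.

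**Assumption A1** There is $\xi>0$ such that every step $s$ computed at a point $y$ with $f(y)\le f(x^0)$ satisfies
$$f(y+s)-T_p(y,s)\le\frac{\xi}{p+1}\|s\|^{p+1},\tag{7}$$
$$\|\nabla f(y+s)-\nabla_sT_p(y,s)\|_*\le\xi\|s\|^p.\tag{8}$$

This is Assumption A1 of [3] for the present steps, with $\xi=\max\{(p+1)\xi_1,\xi_2\}$ and with gradients measured in the dual norm. It holds with $\xi=L/p!$ if the $p$-th derivative is $L$-Lipschitz continuous.

**Assumption A2** Steps satisfying (3) and (4) are computed by a deterministic rule in finitely many operations.

Let $j_*$ be the least integer with $\eta\sigma_{j_*}\ge\xi$, and let $\delta_j=\alpha\sigma_j^{-1/p}\epsilon^{(p+1)/p}$. Then $\delta_{j+1}=\delta_j/2$. Since $\sigma_{j_*}^{1/p}<2(\xi/\eta)^{1/p}\le16\xi^{1/p}$, we have
$$\bar N:=\Delta/\delta_{j_*}\le cN,\qquad c:=16/\alpha.\tag{9}$$

**Lemma 1** *Suppose that A1 and A2 hold. If $j\ge j_*$ and $f(y)\le f(x^0)$, the step $s$ of level $j$ at $y$ satisfies*
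$$f(y+s)\le f(y)-2\eta\sigma_j\|s\|^{p+1},\tag{10}$$
$$\|\nabla f(y+s)\|_*\le(\theta+1)\sigma_j\|s\|^p.\tag{11}$$
*At any level, (10) and (11) imply $f(y+s)\le f(y)-d_j(y+s)$. Hence every run of level $j\ge j_*$ from a point $x$ with $f(x)\le f(x^0)$ passes.*

*Proof* By (3) and (7), $f(y+s)\le f(y)-(\sigma_j-\xi)\|s\|^{p+1}/(p+1)$. Since $\xi\le\sigma_j/2$, this gives (10). Inequality (11) follows from (4) and (8). Eliminating $\|s\|$ between (10) and (11) gives the decrease $d_j(y+s)$. The last claim follows by induction along the run. □

We will repeatedly use the following consequence of (6). If a run of $\nu$ steps of level $j$ starts at a point $x$ with $f(x)\le f(x^0)$, passes, and meets no $\epsilon$-stationary point, then
$$\nu\delta_j\le\Delta.\tag{12}$$

The next lemma shows that Step 1 is well defined.

**Lemma 2** *Suppose that A1 and A2 hold. Step 1 performs at most*
$$\Lambda:=3+2\log_2\big(|j_*|+\log_2(2+cN)\big)\tag{13}$$
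*trials. If the algorithm does not stop there, then $j_1\le j_*$ and $\delta_{j_1}\le\Delta$. In particular, $1\le2^{j_*-j_1}\le\bar N$.*

*Proof* Put $D=|j_*|+\log_2(2+cN)\ge1$. By Lemma 1, a rejected level satisfies $j<j_*\le D$. By (12), an accepted level satisfies $\delta_j\le\Delta$, that is, $2^{j_*-j}\le\bar N$, and so $-j\le D$.

The search before the bisection therefore ends at a level $\pm2^u$ with $u\le1+\log_2D$, after $u+2$ trials. The bisection takes $\max\{0,u-1\}$ more trials, so the total is at most $\Lambda$. The remaining claims hold because $j_1-1$ is rejected and $j_1$ is accepted. □

**Theorem 1** *Suppose that A1 and A2 hold. Algorithm 2.1 returns an $\epsilon$-stationary point $x$ with $f(x)\le f(x^0)$ after at most*
$$4cN+\Lambda\ \text{ iterations}\qquad\text{and}\qquad\log_2(1+cN)+\Lambda+2\ \text{ functional evaluations}.$$

*Proof* We claim that, whenever Step 2 begins with index $k$,
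$$f(x^{k-1})\le f(x^0),\qquad j_k\le j_*,\qquad 2^{k-1}\delta_{j_k}\le\Delta.\tag{14}$$
For $k=1$, this is Lemma 2. If trial $k$ is accepted, (14) for $k+1$ follows from (6) and (12). If it is rejected, Lemma 1 gives $j_k<j_*$, so $j_{k+1}\le j_*$. Moreover, $2^k\delta_{j_{k+1}}=2^{k-1}\delta_{j_k}\le\Delta$. This proves the claim.

By (14), trial $k$ begins only if $2^{k-1}\le\Delta/\delta_{j_*}=\bar N$. So the algorithm stops, Step 2 is executed at most $1+\log_2(1+\bar N)$ times, and its trials contain at most $4\bar N$ steps in total. Each trial uses one functional evaluation, and one more is made at $x^0$. The bounds follow from (9) and Lemma 2. The returned point ends a run that passes, so its value is at most $f(x^0)$. □

## 4 A different rule for scheduling the functional evaluations

Further functional evaluations can be saved by running several levels side by side. Let $K:[1,\infty)\to[1,\infty)$ be nondecreasing, and define
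$$I_K(M)=\int_1^M\frac{dt}{tK(t)}.$$

**Algorithm 4.1: Regularization with simultaneous runs**

**Input and Step 1.** As in Algorithm 2.1, with $K$ also given and $\nu_0=1$.

**Step 2.** Put $K_k=\lceil K(\nu_{k-1})\rceil$ and $\nu_k=2^{K_k}\nu_{k-1}$. Start one run from $x^{k-1}$ at each of the levels $j_k,\dots,j_k+2K_k-2$. Perform $\nu_k$ rounds, each of which advances every run by one step. Stop as soon as an $\epsilon$-stationary point is met.

**Step 3.** Test (6) for the run of level $j_k+K_k-1$. If it passes, let $x^k$ be its last point and $j_{k+1}=j_k$. Otherwise, let $x^k=x^{k-1}$ and $j_{k+1}=j_k+K_k$. Set $k\leftarrow k+1$ and go to Step 2.

**Lemma 3** *Suppose that A1 and A2 hold. If an execution of Step 2 completes $i$ rounds without stopping, then $i\le\bar N$.*

*Proof* Write $l_k=j_k+K_k-1$. We first show that
$$f(x^{k-1})\le f(x^0),\qquad j_k\le j_*,\qquad \nu_{k-1}\delta_{l_k}\le\Delta.\tag{15}$$
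Lemma 2 gives the case $k=1$. If the tested run passes, then $\nu_k\delta_{l_k}\le\Delta$ by (12), and $l_{k+1}\ge l_k$. If it does not pass, then $j_{k+1}=l_k+1\le j_*$ by Lemma 1. In that case $l_{k+1}\ge l_k+K_k$, so $\nu_k\delta_{l_{k+1}}\le\nu_{k-1}\delta_{l_k}\le\Delta$. Thus (15) holds for all $k$.

If $j_*\le j_k+2K_k-2$, one of the runs has level $j_*$, and Lemma 1 and (12) give $i\le\bar N$. Otherwise $j_*\ge l_k+K_k$, and (15) gives $\bar N\ge2^{K_k}\nu_{k-1}=\nu_k\ge i$. □

**Theorem 2** *Suppose that A1 and A2 hold, and let $M=\max\{1,cN\}$. Algorithm 4.1 returns an $\epsilon$-stationary point after at most $12MK(M)+\Lambda$ iterations and*
$$\frac{I_K(M)}{\ln2}+\ln\frac{K(M)}{K(1)}+\Lambda+1$$
*functional evaluations.*

*Proof* We may assume that Step 2 is reached, so that $\bar N\ge1$. By Lemma 3, $\nu_k\le\bar N$ whenever the $k$-th execution of Step 2 is completed. Since $\nu_k\ge2\nu_{k-1}$, the algorithm stops, and the completed executions contain at most $2\bar N$ rounds. The last execution contains at most $\bar N+1\le2\bar N$ rounds. Each round has at most $2\lceil K(M)\rceil-1\le3K(M)$ steps. This proves the first bound.

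For a completed execution, let $z=K(\nu_{k-1})/K(\nu_k)$. The integral of $1/(tK(t))$ over $[\nu_{k-1},\nu_k]$ is at least $z\ln2$, and $1\le z+\ln(1/z)$. Hence
$$1\le\frac1{\ln2}\int_{\nu_{k-1}}^{\nu_k}\frac{dt}{tK(t)}+\ln\frac{K(\nu_k)}{K(\nu_{k-1})}.$$
Summing over $k$ bounds the number of executions of Step 3, each of which evaluates $f$ once. □

Unlike Theorem 1, Theorem 2 does not assert that the returned point satisfies $f(x)\le f(x^0)$.

## 5 A randomized rule

A level that is too low can often be recognized from gradients at random points along its steps. To exploit this, we strengthen A1.

**Assumption A3** Inequality (8) holds for all $y,s\in\mathbb R^n$.

Integration along $s$ shows that A3 implies A1. Put
$$\beta=\frac{2p}{2p+1},\qquad\gamma=\frac1{2p^2+2p+1}.$$
For the $i$-th step of a run of level $j$, define $\omega_i=\eta\sigma_j\|s^i\|^{p+1}$ and
$$h_i(\tau)=\frac1{\omega_i}\big(\nabla f(y^{i-1}+\tau s^i)-\nabla_sT_p(y^{i-1},\tau s^i)\big)^Ts^i.$$
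Steps will be taken only at points with nonzero gradient, so $\omega_i>0$ by (4).

A *probe* of step $i$ draws $\tau$ uniformly from $[0,1]$ and raises an *alarm* if $|h_i(\tau)|>1$. It costs one gradient evaluation. For real $\nu\ge1$, the procedure $\mathrm{Audit}(\nu)$ probes each step $i$ of the current run $\lfloor(\nu/i)^\beta\rfloor$ times. It then makes $\lceil\nu\rceil$ further probes, each of a step chosen with probability proportional to $\omega_i$. All draws are independent. The audit uses at most $\nu/(1-\beta)+2\nu=(2p+3)\nu$ probes.

**Algorithm 5.1: Regularization with random audits**

**Input and Step 1.** As in Algorithm 2.1. Set $j\leftarrow j_1$ and $\nu\leftarrow2$.

**Step 2.** Set $y^0=x^0$ and $i\leftarrow0$.

**Step 3.** Set $i\leftarrow i+1$ and take a step of level $j$ from $y^{i-1}$ to $y^i$. If (11) fails, go to Step 5. If $i$ is a power of two, perform $\mathrm{Audit}(i)$, and go to Step 5 on an alarm. If $y^i$ is not $\epsilon$-stationary, repeat Step 3.

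**Step 4.** Perform $\mathrm{Audit}(\nu)$, and go to Step 5 on an alarm. Otherwise, evaluate $f(y^i)$. If $f(y^i)\le f(x^0)$, stop and return $y^i$. If not, set $\nu\leftarrow\nu^{1+\gamma}$.

**Step 5.** Set $j\leftarrow j+1$ and go to Step 2.

For a level $j\in[j_1,j_*]$, write $\lambda=2^{j_*-j}$, so that $1\le\lambda\le\bar N$. Let $q_i$ be the probability that a probe of step $i$ raises an alarm. By A3, (3), and the fundamental theorem of calculus,
$$|h_i|\le\lambda^p\ \text{ on }[0,1],\qquad f(y^i)-f(y^{i-1})\le\omega_i\Big(\int_0^1h_i-4\Big).\tag{16}$$
We call a step *bad* if it violates (10).

**Lemma 4** *Suppose that A2 and A3 hold. If step $i$ is bad, then $q_i\ge16^{-p}\lambda^{-p/(p+1)}$.*

*Proof* Write $h=h_i$ and $q=q_i$. By (16), $\int_0^1h>2$, so $q>0$. We may assume $q<1/2$.

Every point of $[0,1]$ lies in an interval $I=[\tau_0,\tau_0+2q]\subset[0,1]$. Applying A3 at $y^{i-1}+\tau_0s^i$ gives a polynomial $P$ of degree at most $p-1$ with $|h-P|\le(2q\lambda)^p$ on $I$. Hence $|P|\le1+(2q\lambda)^p$ on a set $E\subset I$ of measure at least $|I|/2$.

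The Remez inequality [5, Sect. 5.1] gives $\sup_I|P|\le(4|I|/|E|)^{p-1}\sup_E|P|$. Therefore $|h|\le8^p(1+(2q\lambda)^p)$ on all of $[0,1]$, and
$$2<\int_0^1h\le1+8^pq+16^p\lambda^pq^{p+1}.$$
One of the last two terms exceeds $1/2$, and either case gives the claim. □

Define
$$C_0=2(2\cdot16^p)^{1/\beta},\qquad B_j=C_0\bar N\lambda^{-1/(2p+2)},\qquad B=(C_0\bar N)^{1-\gamma}.$$
The next lemma shows that an increase of $f$ over a whole run is detected with far fewer than $\bar N$ probes.

**Lemma 5** *Suppose that A2 and A3 hold, and that $\mathrm{Audit}(\nu)$ is called on a run of $M$ steps of level $j\in[j_1,j_*]$.*

*(a) If $\nu\ge B_j$, and either $M\ge B_j$ or $f(y^M)>f(x^0)$, the probability of no alarm is at most $\exp(-(\nu/B_j)^\beta)$.*

*(b) If $\nu\ge B$ and $f(y^M)>f(x^0)$, the probability of no alarm is at most $\exp(-(\nu/B)^\beta)$.*

*Proof* All steps of the run satisfy (11), and $y^1,\dots,y^{M-1}$ are not $\epsilon$-stationary. By Lemma 1, each step $i<M$ that is not bad decreases $f$ by at least $\delta_j$. Note also that $\Delta/\delta_j=\bar N/\lambda\ge1$ and
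$$B_j=\frac{2\bar N}{\lambda}\big(2\cdot16^p\lambda^{p/(p+1)}\big)^{1/\beta}>\frac{2\bar N}{\lambda}.$$
So, under either alternative in (a), there is a bad step, and the first one has index $i\le1+\bar N/\lambda\le2\bar N/\lambda$. This step is probed at least $\frac12(\nu/i)^\beta$ times. By Lemma 4, $\frac12q_i(\nu/i)^\beta\ge(\nu/B_j)^\beta$, which proves (a).

For (b), sum the second inequality of (16) over the run and use $\int_0^1h_i\le1+\lambda^pq_i$. This gives $\sum_i\omega_iq_i\ge\lambda^{-p}\sum_i\omega_i$. The last $\lceil\nu\rceil$ probes therefore raise no alarm with probability at most $\exp(-\nu\lambda^{-p})$. Finally,
$$\min\{B_j,\lambda^p\}\le B_j^{1-\gamma}\lambda^{p\gamma}=B.$$
If $\lambda^p\le B$, the estimate just obtained proves (b). If $B_j\le B$, part (a) proves it. □

**Theorem 3** *Suppose that A2 and A3 hold. With probability one, Algorithm 5.1 stops and returns an $\epsilon$-stationary point $x$ with $f(x)\le f(x^0)$. The expected number of derivative evaluations, probes included, is at most $CN+\Lambda+1$. The expected number of functional evaluations is at most $C\Lambda$. The constant $C$ depends only on $p$ and $\theta$.*

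*Proof* We may assume that Step 2 is reached. Below, $C$ denotes varying constants of the stated kind.

At level $j_*$, (10) and (11) hold by Lemma 1, and no alarm occurs by (16). The algorithm thus never goes beyond this level, and it visits at most $J=1+\log_2\bar N$ levels.

Let $t\ge B_j$ be a power of two. By Lemma 5(a), the run of level $j$ continues beyond step $t$ with probability at most $\exp(-(t/B_j)^\beta)$. Its expected length is therefore at most $CB_j$. The audits of Step 3 cost at most $2(2p+3)$ times this length. Since $\sum_{j\le j_*}B_j\le C\bar N$, the algorithm stops almost surely, and the expected cost of Step 3 is at most $C\bar N$.

Let $F$ be the number of times that the test $f(y^i)\le f(x^0)$ fails. After $r$ failures, $\nu$ equals $\nu_r=2^{(1+\gamma)^r}$, and $\nu_{r+1}\ge2^\gamma\nu_r$. The event $F>r$ requires that, at some level, a run with $f(y^M)>f(x^0)$ raises no alarm in $\mathrm{Audit}(\nu_r)$. Lemma 5(b) and a union bound over the levels give
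$$\Pr(F>r)\le J\exp\big(-(\nu_r/B)^\beta\big)\le CJ(B/\nu_r)^3\qquad\text{if }\nu_r\ge B.\tag{17}$$
Let $r_0$ be the first index with $\nu_{r_0}\ge B$. Then
$$\mathbb E\,\nu_F\le\nu_{r_0}+\sum_{r\ge r_0}\nu_r^{1+\gamma}\Pr(F>r)\le CJB^{1+\gamma}.$$
The audits of Step 4 cost at most $(2p+3)J\nu_F$ in total. Their expected cost is thus at most $CJ^2(C_0\bar N)^{1-\gamma^2}\le C\bar N$. With (9) and Lemma 2, this proves the first bound.

Let $r_1$ be the first index with $\nu_{r_1}\ge JB$. By (17),
$$\mathbb EF\le r_1+C\le C\big(1+\log_2\log_2(2+\bar N)\big)\le C\Lambda.$$
The algorithm evaluates $f$ at most $\Lambda+F+2$ times, which proves the second bound. □

## 6 Lower bounds

From now on the norm is Euclidean. Let $\mathcal F(\Delta,\xi)$ be the class of $C^\infty$ functions on $\mathbb R^n$ such that
$$f(x^0)-\inf f\le\Delta,\qquad |D^{p+1}f(x)[v]^{p+1}|\le p!\,\xi\|v\|^{p+1}\quad\text{for all }x,v.$$
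The norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal [1], so these functions satisfy A3.

A method makes adaptive queries and returns its last query point. A *derivative query* at $x$ reveals the derivatives of all positive orders at $x$. A *value query* also reveals $f(x)$.

If $\xi$ were known, Lemma 1 would make value queries unnecessary. We must therefore require that the cost of the method adapt to the constants. Fix $\Delta,\xi,\epsilon$ with $N\ge1$. For another pair $(\Delta',\xi')$, let $N'$ be the corresponding quantity (1). Call $\mathcal F(\Delta',\xi')$ *relevant* if
$$N^{-p}\le\xi'/\xi\le N^p\qquad\text{and}\qquad1\le N'\le N.$$
A method has *cost* $G$ if it makes at most $G(N')$ queries on each function of each relevant class, in expectation if it is randomized. The method may depend on $n,\Delta,\xi$, and $\epsilon$.

We fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,1/4]$ and $S=1$ on $[3/4,\infty)$.

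### 6.1 Deterministic methods

Let $\kappa(z)=S'(z+1/2)$, a probability density supported in $[-1/2,1/2]$. Choose a compactly supported $C^\infty$ function $\psi$ with $\psi(z)=z$ near zero, $|\psi|\le1$, and $|\psi|\,\|\kappa'\|_{L^1}\le1/2$.

We describe an adversary that answers up to $Q$ queries in dimension $n\ge2Q+1$, with $x^0=0$. It builds orthonormal vectors $u_1,u_2,\dots$, and we write $z_k=u_k^Tx$. It begins with any unit vector $u_1$ and the function $g_1=-z_1$. Derivative queries are answered with the current function $g_k$.

Let $t_k$ be the position of the $k$-th value query among all queries, with $t_0=0$. When this query arrives, the adversary proceeds as follows.

1. Let $Z_k$ consist of zero and the values of $z_k$ at the first $t_k$ query points. Choose a unit vector $u_{k+1}$ orthogonal to these points and to $u_1,\dots,u_k$.
2. Let $\rho_k$ be the convolution of $\kappa$ with the indicator function of $Z_k+[-1,1]$. It takes values in $[0,1]$, equals one within distance $1/2$ of $Z_k$, and vanishes at distance at least $3/2$.
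3. Let $\phi_k(z)=\sum_lS(z-l)$, where the sum is over the integers $l\ge0$ such that $[l,l+1]$ has distance at least $2$ from $Z_k$.
4. Answer the query with the new function
$$g_{k+1}=g_k+\phi_k(z_k)-z_{k+1}+\rho_k(z_k)\psi(z_{k+1}).\tag{18}$$

Thus, each value query closes the current descent direction and opens a new one.

**Lemma 6** *There is $C_1\ge p!$, depending only on $p$, with the following property. Consider the first $q$ queries, $1\le q\le Q$, and suppose that $i$ of them are value queries. All gradients revealed so far have norm at least $1/2$. Moreover, there are numbers $H_r\ge0$ with $H_0\le2q$ and $\sum_{r\ge0}2^rH_r\le4q$ such that, for each integer $r\ge0$, the $q$ answers agree with a $C^\infty$ function $g$ satisfying*
$$g(0)-\inf g\le12t_i+1+H_r,\qquad |D^{p+1}g(x)[v]^{p+1}|\le C_12^{pr}\|v\|^{p+1}.$$

*Proof* **Consistency.** By (18), $g_{l+1}-g_l$ is constant near each of the first $t_l$ query points. It vanishes at the origin and at the first $t_{l-1}$ query points, because $z_l=0$ there. So, with $k=i+1$, the $q$ answers agree with
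$$g_k=-z_k+\sum_{l<k}\big[\phi_l(z_l)-z_l+\rho_l(z_l)\psi(z_{l+1})\big].$$

**Gradient.** Given $x$, let $l$ be the first index below $k$ with $\rho_l(z_l)>0$, or $l=k$ if there is none. If $l>1$, then $\rho_{l-1}(z_{l-1})=0$. If $l<k$, then $z_l$ is within distance $3/2$ of $Z_l$, so $\phi_l'(z_l)=0$, and also $|\rho_l'\psi|\le1/2$. In all cases $u_l^T\nabla g_k(x)\le-1/2$.

**Lower bound on $g_k$.** Each point of $Z_l$ excludes at most five integers from the sum defining $\phi_l$. Hence $\phi_l(z)-z\ge-1-5|Z_l|$ for all $z$. Since $|Z_l|\le t_l-t_{l-1}+1$ and $i\le t_i$,
$$g_k+z_k\ge-7i-5t_i\ge-12t_i.$$

**Completion.** Partition $[0,\infty)$ at the integers and at the positive values of $z_k$ at the $q$ query points. At most $2q$ intervals $[e,e+h]$ of the partition have length $h<1$. Let $H_r$ be the total length of those with $h<2^{-r}$. Then $H_0\le2q$. Each of these intervals contributes less than $2$ to $\sum_r2^rH_r$, so this sum is at most $4q$. Define
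$$\Phi(z)=\sum_{h\ge2^{-r}}h\,S\Big(\frac{z-e}{h}\Big),\qquad g=g_k+\Phi(z_k),$$
where the sum runs over the intervals of the partition.

The function $\Phi(z_k)$ is constant near every query point. It vanishes at the origin and at the value queries, where $z_k=0$. Hence $g$ agrees with all the answers and $g(0)=0$. Since $\Phi(z)\ge z-1-H_r$ for all $z$, the bound on $\inf g$ follows.

**Smoothness.** We have $|\Phi^{(p+1)}|\le2^{pr}\sup|S^{(p+1)}|$. The derivatives of orders $1,\dots,p+1$ of $\phi_l$, and of orders $0,\dots,p+1$ of $\rho_l$ and $\psi$, are bounded in terms of $p$ alone. Each bracket in $g_k$ involves only $z_l$ and $z_{l+1}$. Thus $|D^{p+1}g_k(x)[v]^{p+1}|$ is at most a constant times $\sum_l|u_l^Tv|^{p+1}\le\|v\|^{p+1}$. □

**Theorem 4** *There is $\Gamma$, depending only on $p$, with the following property. Let $K:[1,\infty)\to[1,\infty)$ be nondecreasing, let $b$ be a positive integer, and suppose that $Q=\lfloor N/\Gamma\rfloor\ge b$ and $n\ge N$. Suppose that a deterministic method has cost $G(t)=tK(t)+b$ and returns an $\epsilon$-stationary point on every relevant class. Then, on some $f\in\mathcal F(\Delta,\xi)$, it makes more than $Q$ queries, including at least*
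$$\frac1\Gamma\int_b^Q\frac{dt}{tK(t)}-1-\ln\frac{K(Q)}{K(b)}$$
*value queries.*

*Proof* Put
$$\varrho=\Big(\frac{3\epsilon C_1}{p!\,\xi}\Big)^{1/p},\qquad A=3\Big(\frac{3C_1}{p!}\Big)^{1/p},\qquad\Gamma=35A.$$
Then $n\ge2Q+1$. Run the method against the adversary, identifying each function $g$ with
$$f(x)=3\epsilon\varrho\,g\big((x-x^0)/\varrho\big).$$
Every revealed gradient of $f$ has norm at least $3\epsilon/2$. If the function of Lemma 6 has gap at most $W$, then $f$ belongs to a class with $\xi'=2^{pr}\xi$ and $N'=A2^rW$.

For $r=0$, we may take $W=15Q$, and then $f\in\mathcal F(\Delta,\xi)$. So the method cannot stop within $Q$ queries. It remains to bound the number $m$ of value queries among the first $Q$.

Let $\tau_i=\max\{b,t_i\}$ for $0\le i\le m$, and let $\tau_{m+1}=Q$. We claim that
$$\ln(t/\tau_i)\le\Gamma K(t)\qquad\text{for }\tau_i<t\le\tau_{i+1}.\tag{19}$$
Choose the integer $R\ge0$ with $2^R\tau_i<t\le2^{R+1}\tau_i$. It suffices to show that $R\le34AK(t)$, so we may assume $R>17A$.

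Set $q=2^R\tau_i$. Then $q\ge2b$, and exactly $i$ of the first $q$ queries are value queries. By Lemma 6,
$$\sum_{r=0}^{R-1}2^r(13\tau_i+H_r)\le17q.$$
Hence, for some $r<R$, the first $q$ answers agree with a function in a class for which
$$N'=A2^r(13\tau_i+H_r)\le17Aq/R<t.$$
This class is relevant, because $1\le2^r\le N'\le N$. The method makes more than $q$ queries on that function, so
$$q<N'K(N')+b\le\frac{17AqK(t)}{R}+\frac q2.$$
This gives $R<34AK(t)$ and proves (19).

Substitute $v=\ln(t/\tau_i)$. By (19), $K(t)\ge\max\{K(\tau_i),v/\Gamma\}$ and $v\le\Gamma K(\tau_{i+1})$. Therefore
$$\int_{\tau_i}^{\tau_{i+1}}\frac{dt}{tK(t)}\le\int_0^{\Gamma K(\tau_{i+1})}\min\Big\{\frac1{K(\tau_i)},\frac\Gamma v\Big\}\,dv=\Gamma\Big(1+\ln\frac{K(\tau_{i+1})}{K(\tau_i)}\Big).$$
Summing over $i=0,\dots,m$ completes the proof. □

### 6.2 Randomized methods

Call a point *valid* for $f$ if it is $\epsilon$-stationary and its value is at most $f(x^0)$. The algorithms of [3] and Algorithms 2.1 and 5.1 return valid points. The next bound holds even for methods of polynomial cost.

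**Theorem 5** *There is $\Gamma'>1$, depending only on $p$, with the following property. Let $n\ge1$, $a\ge1$, $b\ge0$, and $N\ge\Gamma'+b$. Suppose that a randomized method has cost $G(t)=(t+b)^a$ and, on each function of each relevant class, returns a valid point with probability at least $2/3$. Then, on some $f\in\mathcal F(\Delta,\xi)$, its expected number of value queries is at least $m/4$, where*
$$m=\left\lfloor\frac{\ln\big(\ln N/\ln(\Gamma'+b)\big)}{\ln(2a+3)}\right\rfloor.$$

*Proof* **Construction.** Let $e_0=1$, $w_0=1/4$, and $g_0(z)=-2z+(2z+1)S(4z-4)$. Widths $w_k\le w_{k-1}/2$ will be fixed below. For $k=1,\dots,m$, draw $e_k$ uniformly from $[e_{k-1}-w_{k-1},\,e_{k-1}-w_{k-1}/2]$. Put $e_k'=e_k+3w_{k-1}$ and
$$g_k(z)=g_{k-1}(z)+3S\Big(\frac{z-e_k}{w_k}\Big)-3S\Big(\frac{z-e_k'}{w_k}\Big).$$
Then $e_k\ge1/2$ and $g_k\ge g_{k-1}\ge g_0\ge-5/2$. Also, $g_k(z)=-2z$ for $z\le e_k$.

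By induction, $g_k(z)>0$ for $z\ge e_k+w_k$. Indeed, this holds for $k=0$, and the term added at stage $k$ equals $3$ on $[e_k+w_k,\,e_{k-1}+w_{k-1}]$.

Define
$$f_k(x)=\frac\Delta3\,g_k(z),\qquad z=\frac{3\epsilon(x_1-x^0_1)}{\Delta},$$
and locate points by their coordinate $z$. Since $\|\nabla f_k\|=\epsilon|g_k'|$, every valid point for $f_k$ lies in $(e_k,e_k+w_k)$. These intervals are pairwise disjoint.

The derivative $g_k^{(p+1)}$ is bounded by $w_k^{-(p+1)}$ times a constant depending only on $p$. So there is $A'\ge24$, depending only on $p$, such that
$$f_k\in\mathcal F\big(\Delta,\ \xi(N_k/N)^p\big),\qquad N_k=A'w_k^{-2}.$$
The quantity (1) for this class is $N_k$. Set $\Gamma'=N_0=16A'\ge384$ and
$$w_k=\frac{w_{k-1}}{384\,(N_{k-1}+b)^a}.$$
Then $N_k+b\le(N_{k-1}+b)^{2a+3}$. By the choice of $m$, we have $N_m\le N$. Thus all these classes are relevant, and $f_m\in\mathcal F(\Delta,\xi)$.

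**Indistinguishability.** For $1\le k\le m$, let $U_k$ be the set of points within distance $4w_k$ of $e_k$ or $e_k'$, and let $P_k=(e_k,e_k')\setminus U_k$. For $l>k$, the interval $[e_l,e_l'+w_l]$ lies in $[e_k-2w_k,\,e_k+3w_k]\subset U_k$. Consequently, the sets $P_k$ are pairwise disjoint. Moreover, outside $U_k$, the function $g_m-g_{k-1}$ is locally constant, and it is nonzero only on $P_k$.

Run the method on $f_{k-1}$ and on $f_m$ with the same random seed. Given $e_0,\dots,e_{k-1}$, the execution on $f_{k-1}$ is independent of $e_k$. A fixed point belongs to $U_k$ with probability at most $32w_k/w_{k-1}$. This execution therefore queries $U_k$ with probability at most
$$32(N_{k-1}+b)^a\,w_k/w_{k-1}=1/12.$$
So, with probability at least $1-\frac13-\frac13-\frac1{12}=\frac14$, both outputs are valid and the execution on $f_{k-1}$ avoids $U_k$.

In that event the two outputs differ. Hence there is a first common query that receives different answers. It lies outside $U_k$, so it must be a value query in $P_k$.

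Summing over the disjoint sets $P_k$, the method makes at least $m/4$ value queries on $f_m$, on average over the seed and $e_1,\dots,e_m$. Some choice of $e_1,\dots,e_m$ attains this average. □

### 6.3 Matching the bounds

**Corollary 1** *Fix $p,\Delta,\xi$, and let $\epsilon\to0$. Let $C$ be a sufficiently large constant, and let $b=\lceil(\ln N)^\mu\rceil$ for any fixed $\mu\ge1$. The least worst-case number of value queries on $\mathcal F(\Delta,\xi)$ is:*

*(a) $\Theta(I_K(N))$ for deterministic methods of cost $CtK(t)+b$ that return $\epsilon$-stationary points, if $n\ge N$ and $K\ge1$ is a fixed nondecreasing function with $K(t)=o(\log t)$;*

*(b) $\Theta(\log N)$ for deterministic methods of cost $Ct+b$ that return valid points, if $n\ge N$;*

*(c) $\Theta(\log\log N)$, in expectation, for randomized methods of cost $Ct+b$ that return valid points with probability at least $2/3$, for any $n\ge1$.*

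*Proof* Fix $\sigma_0$ and $\theta$. On all relevant classes, $|j_*|=O(\log N)$, so $\Lambda=O(\log\log N)$. In all three algorithms, the total number of queries is at most twice the number of derivative evaluations.

Theorems 1 and 3 then give the upper bounds in (b) and (c). For (a), apply Theorem 2 with the function $t\mapsto K(\max\{1,t/c\})$. The hypothesis on $K$ gives $\log\log N=o(I_K(N))$ and $\ln K(N)=o(I_K(N))$, so the additive terms are negligible.

For the lower bounds in (a) and (b), apply Theorem 4 with $CK$ in place of $K$, taking $K=1$ for (b). Restricting the integral to $[b,Q]$ changes it by $O(\log\log N)$. For (c), apply Theorem 5 with $a=2$ and with $b+C$ in place of $b$. □

For example, part (a) says that $O(N(\log N)^\zeta)$ iterations, with $0\le\zeta<1$, correspond to $\Theta((\log N)^{1-\zeta})$ functional evaluations.

## 7 Conclusions

The $O(\epsilon^{-(p+1)/p})$ functional evaluations in the complexity theorems of [3] can be replaced by $O(\log(1/\epsilon))$, with an iteration bound that has the optimal dependence on $\Delta$, $\xi$, and $\epsilon$ up to an additive doubly logarithmic term. Under global Taylor error bounds, randomization lowers the expected count to $O(\log\log(1/\epsilon))$. In both cases, the returned point is $\epsilon$-stationary and no worse than the initial one. Both orders are optimal in the sense of Corollary 1.

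The savings concern functional evaluations only, since the worst-case number of derivative evaluations remains of order $N$. The results are theoretical, and the algorithms have not been tested numerically. The deterministic lower bound uses a dimension that grows with $N$, and the randomized one uses the requirement $f(x)\le f(x^0)$. The optimal deterministic trade-off in fixed dimension is left open.
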